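# Limits of exact linear relaxations of semidefinite optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Roux, Carr and Ravi asked which semidefinite programs can be solved exactly with an oracle that diagonalizes symmetric matrices and solves linear programs, and gave sufficient conditions. We prove unconditional lower bounds in their model, for rational data and exact arithmetic. When the number and size of the calls are unrestricted, a strictly feasible primal-dual pair is solvable if and only if its optimal value is totally real. This fails for a trust region problem in two variables and for the max cut program of a graph on five vertices. The max cut program is solvable for all nonnegative rational weights on a graph exactly when every block of the graph is bipartite or a triangle. We then show that every real algebraic number is congruent modulo 1 to the Goemans–Williamson bound of a simple graph. Finally, we construct simple graphs of bounded degree on $n$ vertices whose bound is totally real but requires diagonalizing a matrix of order $2^{\Omega(n)}$. Order $n^{O(n)}$ suffices for every $n$-vertex graph with a totally real bound.

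## 1 Introduction

A semidefinite optimization problem minimizes a linear function over an affine slice of the positive semidefinite cone. We write it and its dual as

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ \forall i\in[r],\quad X\succeq0, \tag{SDP}$$

$$\max\ b^\top y\quad\text{s.t.}\quad C-\sum_{i=1}^r y_iA_i\succeq0. \tag{DSDP}$$

We assume throughout that the data are rational and that both programs are strictly feasible. Every finite set $\mathcal S\subseteq\mathbb R^n$ gives a linear relaxation

$$\min\ \langle C,X\rangle\quad\text{s.t.}\quad \langle A_i,X\rangle=b_i\ \ \forall i\in[r],\quad v^\top Xv\ge0\ \ \forall v\in\mathcal S. \tag{$L_{\mathcal S}$}$$

We call it *exact* if its optimal value is that of (SDP). Cutting plane methods in the style of Kelley (1960) enlarge $\mathcal S$ by eigenvectors of successive optimal solutions. De Roux, Carr and Ravi (2025) study how to choose $\mathcal S$ from the instance, starting from the following fact.

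**Observation 1** (de Roux et al., 2025). *If $y^*$ is optimal for (DSDP) and $\mathcal S$ is an orthonormal eigenbasis of $C-\sum_iy_i^*A_i$, then $(L_{\mathcal S})$ is exact.*

This choice presupposes a dual solution. They therefore ask what can be achieved with an oracle $\mathcal O$ that diagonalizes symmetric matrices and solves linear programs. They show that $\mathcal O$ suffices when $C,A_1,\dots,A_r$ commute, and for the max cut program of a distance-regular graph. They do not exhibit an instance for which it is insufficient. In this paper we determine how far such results can be extended.

### 1.1 Algebraic obstructions to exact solution

Bajaj (1988) used Galois theory to exclude formulas in radicals for geometric optimization problems. Nie, Ranestad and Sturmfels (2010) computed the algebraic degree of generic semidefinite programs and observed nonsolvable Galois groups in examples. Nistér, Hartley and Stewénius (2007) and Bannister et al. (2014) used Galois groups to bound the degree of the polynomials that an exact algorithm must solve. For certain graph drawing problems the latter authors obtain the bound $\Omega(n^{0.677})$.

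Such arguments cannot exclude an oracle that accepts matrices of every order. Results for generic data also say nothing about unweighted graphs. For max cut, Laurent, Mascarin and Telen (2026) study the algebraic boundary of graph elliptopes, and Bhardwaj (2026) shows that it is NP-complete to decide whether the relaxation is tight on a simple graph. We know of no published work that determines which numbers occur as its value.

### 1.2 Exact solvability under $\mathcal O$

An algebraic number is *totally real* if all its conjugates are real. Our starting point is that neither operation of $\mathcal O$ can leave the totally real numbers, while semidefinite optimization can.

The ingredients of this remark are classical. Hilbert (1899) used total reality to separate two kinds of geometric construction. Conversely, totally real numbers are eigenvalues of rational symmetric matrices (Krakowski, 1958). Totally real algebraic integers are even eigenvalues of graphs (Estes, 1992) and of trees (Salez, 2015). We prove a counterpart of these last results for the max cut bound of Delorme and Poljak (1993) and Goemans and Williamson (1995): modulo 1, it takes *every* real algebraic value.

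### 1.3 Overview and outline of this paper

(a) In Sect. 2 we characterize solvability under $\mathcal O$, and the computability of an exact relaxation, when the calls are unrestricted (Theorem 1).

(b) In Sect. 3 we give a smallest simple graph whose max cut program is unsolvable (Theorem 2). We also classify the graphs that are solvable for all nonnegative rational weights (Theorem 3).

(c) In Sect. 4 we show that every real algebraic number occurs modulo 1 (Theorem 4). We then prove an exponential lower bound on the order of the oracle for graphs that pass the test of Theorem 1 (Theorem 5).

(d) In Appendix A we compute the Galois group needed for Theorem 5.

### 1.4 Notation

We write $\mathbb T\subseteq\mathbb R$ for the field of totally real algebraic numbers. Let $G$ be a graph with edge weights $W_{ij}$ and total weight $m$. The *energy* of an assignment of unit vectors $v_i$ to its vertices is $\sum_{i<j}W_{ij}\langle v_i,v_j\rangle$. We denote by $e(G)$ the least energy, with no restriction on the dimension. The Goemans–Williamson bound is

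$$\operatorname{sdp}(G)=\tfrac12m+\tfrac14\max\{\langle-W,X\rangle: X\succeq0,\ X_{ii}=1\ \forall i\}=\tfrac12\big(m-e(G)\big). \tag{GW}$$

Simple graphs have unit weights. The *blocks* of a graph are its bridges and its maximal 2-connected subgraphs.

## 2 Solvability of semidefinite optimization problems under $\mathcal O$

We first make explicit what an algorithm may do between calls.

**Definition 1.** An *$\mathcal O$-algorithm* starts from rational numbers and performs finitely many steps of three kinds:

- an exact field operation or comparison;
- a call that returns an orthogonal matrix diagonalizing given commuting symmetric matrices;
- a call that returns an optimal solution of a given linear program, or reports that there is none.

The input of each step consists of numbers already obtained. The algorithm must be correct for every valid answer of the oracle. A program is *solvable under $\mathcal O$* if some $\mathcal O$-algorithm produces its optimal value as one of these numbers.

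De Roux et al. allow a constant number of calls of polynomial size, so our lower bounds apply to their model as well. Correctness for every valid answer is needed because, for example, an arbitrary eigenbasis of the identity matrix could encode the solution.

**Lemma 1.** *Let the input of a call have entries in a field $E\subseteq\mathbb R$.*

1. *A linear program that has an optimal solution has one over $E$.*
2. *A diagonalization call has a valid answer over a field obtained from $E$ by adjoining the eigenvalues of the matrices and then square roots of sums of squares.*
3. *If $E=\mathbb T$, each call has a valid answer over $\mathbb T$.*

*Proof.* A minimal face of the set of optimal solutions is an affine subspace defined over $E$, which gives the first claim. Once the eigenvalues are adjoined, Gaussian elimination gives bases of the common eigenspaces. We orthogonalize these bases and divide each vector by its norm. This proves the second claim.

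For the third, let $\sigma$ be an automorphism of $\overline{\mathbb Q}$. If $\lambda$ is an eigenvalue of a symmetric matrix $M$ over $\mathbb T$, then $\sigma(\lambda)$ is an eigenvalue of the real symmetric matrix $\sigma(M)$, so it is real. If $s^2=\sum a_i^2$ with $a_i\in\mathbb T$, then $\sigma(s)^2=\sum\sigma(a_i)^2\ge0$, so $\sigma(s)$ is real. ∎

**Theorem 1.** *Let (SDP) and (DSDP) be rational and strictly feasible, with optimal value $z^*$.*

1. *(SDP) is solvable under $\mathcal O$ if and only if $z^*\in\mathbb T$. If $z^*\in\mathbb T$ has degree $D$, one diagonalization of order $4D$ suffices.*
2. *Some $\mathcal O$-algorithm computes a set $\mathcal S$ with $(L_{\mathcal S})$ exact if and only if (DSDP) has an optimal solution in $\mathbb T^r$.*

*Proof.* If the oracle answers as in Lemma 1, every number obtained lies in $\mathbb T$. This proves necessity in part 1.

Conversely, let $z^*\in\mathbb T$. The form $(a,b)\mapsto\operatorname{Tr}(ab)$ on $\mathbb Q(z^*)$ is positive definite, and multiplication by $z^*$ is self-adjoint for it. Diagonalize the form over $\mathbb Q$ and write each diagonal entry as a sum of four rational squares. This gives an isometric embedding of $\mathbb Q(z^*)$ into $\mathbb Q^{4D}$. Extend multiplication by $z^*$ by zero on the orthogonal complement of the image. The result is a rational symmetric matrix with eigenvalue $z^*$.

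For part 2, suppose that $\mathcal S\subseteq\mathbb T^n$ gives an exact relaxation. The dual of $(L_{\mathcal S})$ maximizes $b^\top y$ subject to
$$C-\sum_i y_iA_i=\sum_{v\in\mathcal S}\beta_vvv^\top,\qquad\beta\ge0.$$
By Lemma 1 it has an optimal solution over $\mathbb T$, and its $y$ is optimal for (DSDP). Conversely, the coordinates of an optimal $y^*\in\mathbb T^r$ can be computed as above. One further diagonalization gives the set of Observation 1. ∎

We make no claim about the efficiency of the two converses.

**Example 1.** Consider the trust region problem
$$\min\ x_2^2+2x_1+2x_2\quad\text{s.t.}\quad x_1^2+x_2^2\le1.$$
The dual of its Shor relaxation is $\max_{\lambda>0}\big(-\lambda-\frac1\lambda-\frac1{\lambda+1}\big)$. The maximizer is $\lambda=\frac12\big(\sqrt{5+4\sqrt2}-1\big)$, and the optimal value is
$$\tfrac12\Big(1-\sqrt{13+16\sqrt2}\Big).$$
Since $13-16\sqrt2<0$, this number is not totally real. The relaxation is therefore unsolvable under $\mathcal O$, although both quadratic forms are diagonal. In particular, the corollary on simultaneously diagonalizable quadratic programs that follows Theorem 2 in the arXiv version of de Roux et al. needs a hypothesis on the linear terms.

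## 3 Solvability of the max cut semidefinite program

We evaluate (GW) on graphs made of paths between two vertices. The angle parametrization is the usual one for cycles (Barrett, Johnson and Tarazaga, 1993).

**Lemma 2.** *Fix unit vectors $u,v$ at the ends of a path with $\ell$ unit edges. Let $\psi\in[0,\pi]$ be the angle between $u$ and $(-1)^\ell v$. The least energy of the path is $-\ell\cos(\psi/\ell)$.*

*Proof.* Negate every second vector. The energy becomes $-\sum\cos\alpha_i$, where the angles $\alpha_i$ between consecutive vectors have sum at least $\psi$. Decreasing them until the sum is $\psi$ does not increase this expression. Any two angles then satisfy $\alpha+\beta\le\pi$, so $\cos\alpha+\cos\beta\le2\cos\frac{\alpha+\beta}2$. Repeated averaging gives the lower bound. Equally spaced points on a great circle attain it. ∎

### 3.1 A graph on five vertices

The *house* consists of three internally disjoint paths of lengths 1, 2 and 3 with common ends.

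**Theorem 2.** *The max cut program of the house is not solvable under $\mathcal O$. The program of every simple graph on at most four vertices has a rational value.*

*Proof.* Let $u,v$ be the vectors at the common ends, and let $6\phi$ be the angle between $u$ and $-v$. By Lemma 2, $-e(G)$ is the maximum of $\cos6\phi+2\sin3\phi+3\cos2\phi$ over $\phi\in[0,\pi/6]$. With $x=2\sin\phi\in[0,1]$, this function is
$$F(x)=4+3x-6x^2-x^3+3x^4-\tfrac12x^6.$$
We have $F'=-3g$, where
$$g(x)=x^5-4x^3+x^2+4x-1=x(2-x^2)^2-(1-x^2).$$
Since $g(0)<0<g(1)$, the maximum is attained at a root $\xi$ of $g$. Reducing $F$ modulo $g$ gives
$$\operatorname{sdp}(G)=5+\tfrac54\xi-2\xi^2-\tfrac14\xi^3+\tfrac12\xi^4\approx5.1855.$$

The polynomial $g$ is irreducible modulo 2. Hence $\operatorname{sdp}(G)$ is irrational and generates the quintic field $\mathbb Q(\xi)$.

On $[0,\frac12]$ we have $g'>0$. For $x\ge\frac12$ we have $g>0$, because $(2-x^2)^2\ge4(1-x^2)$. Thus $g$ has one positive root. By Descartes' rule it has at most two negative roots. So $\mathbb Q(\xi)$ is not totally real, and Theorem 1 applies.

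The graphs $K_4$ and $K_4$ minus an edge have value 4. All other graphs on at most four vertices are covered by Theorem 3 below. ∎

Thus no linear program with totally real coefficients has the value of the house. If the oracle answers as in Lemma 1, Kelley's method never reaches an exact relaxation on this graph, whichever starting set is computed under $\mathcal O$.

### 3.2 Weighted graphs

**Theorem 3.** *For a graph $H$, the following are equivalent.*

1. *Program (GW) is solvable under $\mathcal O$ for all nonnegative rational weights on $H$.*
2. *Its value is rational for all such weights.*
3. *Every block of $H$ is bipartite or a triangle.*

*Proof.* Clearly 2 implies 1. Assume 3. The least energy is additive over blocks, since optimal assignments can be rotated to agree at cut vertices. A bipartite block has least energy equal to minus its weight.

For a triangle with positive weights, choose $p_1\ge p_2\ge p_3>0$, after relabeling, with $p_ip_j=W_{ij}$ for $i\ne j$. All $p_i^2$ are rational. Twice the energy is $\|\sum p_iv_i\|^2-\sum p_i^2$. Its minimum is $\max(0,p_1-p_2-p_3)^2-\sum p_i^2$, which is rational. A triangle with a zero weight is effectively bipartite. This proves 2.

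Now suppose that 3 fails. Some block contains an odd cycle and is not a triangle. If that cycle is a triangle, 2-connectivity gives a path of length at least two that meets it exactly in its two ends. Hence $H$ contains an odd cycle of length at least five, or $K_4$ minus an edge. We weight this subgraph so that its value is not totally real, and give all other edges weight zero.

*Odd cycles.* Take a path with $\ell\ge4$ unit edges, $\ell$ even, and close it by an edge of weight $w$. Let $T_j,U_j$ be the Chebyshev polynomials. By Lemma 2,
$$-e(G)=\max\{\ell x-wT_\ell(x):\ \cos(\pi/\ell)\le x\le1\}.$$
The derivative of the objective is $\ell(1-wU_{\ell-1}(x))$. The polynomial $U_{\ell-1}$ is increasing to the right of its largest zero $\cos(\pi/\ell)$, and $U_{\ell-1}(1)=\ell$. Its maximum $M$ to the left of that zero is less than $\ell$.

Choose a rational $1/w\in(M,\ell)$ of 3-adic valuation $-1$. Then $U_{\ell-1}-1/w$ has exactly one real root $\xi$, and $\xi$ is the maximizer. As $U_{\ell-1}(x/2)$ is monic with integer coefficients, Eisenstein's criterion at 3, applied to the reversed polynomial, shows that $\xi$ has degree $\ell-1$. The identity $T_\ell=xU_{\ell-1}-U_{\ell-2}$ gives
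$$-e(G)=(\ell-1)\xi+wU_{\ell-2}(\xi),$$
which is therefore irrational.

The field $\mathbb Q(\xi)$ has odd degree, so every real embedding of a subfield extends to a real embedding of $\mathbb Q(\xi)$. There is only one of the latter. Hence no irrational element of $\mathbb Q(\xi)$ is totally real.

*$K_4$ minus an edge.* Give weight 16 to the edge between the two vertices of degree three, and let $t$ be the inner product of their vectors. Give the two paths of length two the weights $(1,4)$ and $(2,2)$. Then
$$-e(G)=\max_{|t|\le1}\ \sqrt{17+8t}+\sqrt{8+8t}-16t.$$
Let $s\in[3,9]$ be the sum of the two square roots. Their difference is $9/s$, so the objective equals $25+s-\frac12(s^2+81/s^2)$. Its maximizer is the positive root $\xi$ of $s^4-s^3-81$, and $-e(G)=25+\frac32\xi-\xi^2$.

This quartic is irreducible modulo 2. It has exactly two real roots, one in $(3,4)$ and one in $(-3,-2)$. The four roots sum to 1, so a nonreal root $\xi'$ has real part less than $\frac12$. But for nonreal $s$, the number $\frac32s-s^2$ is real only when $\operatorname{Re}s=\frac34$. Thus $25+\frac32\xi'-\xi'^2$ is a nonreal conjugate of $-e(G)$. ∎

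## 4 Values of the max cut semidefinite program on simple graphs

### 4.1 From spectrahedra to graphs

Program (GW) has no constraints that we are free to design. In this subsection we show that it can nevertheless reproduce the exact value of a problem with such constraints.

We first remove weights. Two auxiliary vertices that absorb a sum of vectors also appear in the clique gadgets of Bhardwaj (2026).

**Lemma 3.** *For every $w\in\mathbb Q$ there is a simple graph with two nonadjacent terminals whose least energy, given unit vectors $u,v$ at the terminals, is $w\langle u,v\rangle$ plus a rational constant. Moreover, every rational number is congruent modulo 1 to $\operatorname{sdp}(G)$ for some simple graph $G$.*

*Proof.* For an integer $\kappa\ge1$ and $\sigma=\pm1$, define a weighted gadget $H(\kappa,\sigma)$ with two inner vertices $p,q$. The edge $pq$ has weight $\kappa$, the edges $pu,qu$ have weight 1, and the edges $pv,qv$ have weight $\sigma$.

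The sum $s$ of the two inner vectors ranges over the ball of radius 2. The energy is $\kappa(\frac12\|s\|^2-1)+\langle s,u+\sigma v\rangle$. It is minimized at $s=-(u+\sigma v)/\kappa$, where it equals
$$-\frac\sigma\kappa\langle u,v\rangle-\kappa-\frac1\kappa. \tag{1}$$

Thus the simple graph $H(1,1)$ acts as an edge of weight $-1$. Substituting it for the negative edges of $H(1,-1)$ gives a simple graph that acts as an edge of weight $1$. Parallel copies give all integer weights, with integer constants. Substituting these into $H(\kappa,\sigma)$ gives the weights $\pm1/\kappa$. Parallel copies then give all rational weights.

By (1), the simple version of $H(\kappa,1)$ has least energy in $-2/\kappa+\mathbb Z$. Two disjoint copies therefore have bound congruent to $2/\kappa$ modulo 1. Disjoint unions of such graphs realize every rational residue. ∎

Next we consider the *packing program*

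$$\min\ \sum_{i=1}^r\frac{c_i}{u_i}\quad\text{s.t.}\quad u>0,\quad\sum_{i=1}^ru_iA_i\preceq B. \tag{PP}$$

Here the data are rational, $c_i>0$, $B\succ0$, and the $A_i\succeq0$ are nonzero. We call a family of such programs *local* if, for a common block-diagonal structure of $B$ and the $A_i$:

- the $c_i$ and all matrix blocks come from a fixed finite list;
- each $A_i$ is nonzero on a bounded number of blocks;
- on each block, a bounded number of the $A_i$ are nonzero.

**Lemma 4.** *If (PP) has optimal value $p$, there is a simple graph $G$ with $\operatorname{sdp}(G)-p\in\mathbb Q$. For a local family, $G$ has $O(r)$ vertices and bounded degree.*

*Proof.* Replacing $A_i$ by $c_iA_i$, we may assume that $c_i=1$. By rational diagonalization and the four square theorem, $A_i=F_iF_i^\top$ with $F_i$ rational. Pad with zeros so that every $F_i$ has $q$ columns. Let $\mathcal G$ be the group of $q\times q$ signed permutation matrices, and let $h=|\mathcal G|$.

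For $\nu=(i,P)\in[r]\times\mathcal G$, let $a_\nu$ be the vector obtained by stacking the columns of $F_iP$. Define a rational matrix $C$ by
$$C_{\nu\nu'}=a_\nu^\top(I_q\otimes B)^{-1}a_{\nu'}=\operatorname{tr}\big(P^\top F_i^\top B^{-1}F_{i'}P'\big).$$
By strong duality,
$$\max\{\langle C,X\rangle:X\succeq0,\ X_{\nu\nu}=1\ \forall\nu\}=\min\Big\{\sum_\nu y_\nu:\operatorname{diag}(y)\succeq C\Big\}. \tag{2}$$

The matrix $C$ is unchanged when all $P$ are multiplied on the right by one element of $\mathcal G$. By averaging, we may thus assume that $y_{(i,P)}=y_i$. These numbers are positive because $C_{\nu\nu}>0$. By Schur complements, $\operatorname{diag}(y)\succeq C$ is equivalent to $\sum_\nu a_\nu a_\nu^\top/y_\nu\preceq I_q\otimes B$.

Since $\sum_PPe_je_{j'}^\top P^\top=\frac hq\delta_{jj'}I_q$, we have
$$\sum_{P\in\mathcal G}a_{(i,P)}a_{(i,P)}^\top=\frac hq\,I_q\otimes A_i.$$
The substitution $u_i=h/(qy_i)$ now turns the constraint into that of (PP). So (2) equals $h^2p/q$.

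The graph with signed weights $-4qC_{\nu\nu'}/h^2$, for $\nu\ne\nu'$, therefore has least energy in $-2p+\mathbb Q$. Replace each edge of nonzero weight by the gadget of Lemma 3 to obtain $G$.

In a local family, $q$ is bounded and the nonzero parts of the $F_i$ can be chosen from a finite list. Also $C_{\nu\nu'}=0$ unless $A_i$ and $A_{i'}$ share a block. The weighted graph then has $O(r)$ vertices, bounded degree and weights from a finite list, so the gadgets have bounded size. ∎

For a feasible point $u^*$ of (PP), let $N(u^*)$ be the cone of vectors $g$ with $g^\top(u-u^*)\le0$ for all feasible $u$. Strict convexity of the objective gives the following criterion.

**Observation 2.** *If $(c_i/u_i^{*2})_i\in N(u^*)$, then $u^*$ is the unique optimal solution of (PP).*

The last step puts a general spectrahedron in packing form. Let $L(x)=L_0+\sum_{i=1}^kx_iL_i$ be a rational symmetric pencil. Write $L_i=L_i^+-L_i^-$ with rational $L_i^\pm\succeq0$ and $\sum_i(L_i^++L_i^-)\succ0$. For a rational $K>0$, consider the following constraints on $2k$ positive variables:
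$$u_i+\bar u_i\le2K\ \ \forall i\in[k],\qquad\sum_i(u_iL_i^-+\bar u_iL_i^+)\preceq L_0+K\sum_i(L_i^++L_i^-). \tag{3}$$

**Lemma 5.** *Suppose that $L(x^*)\succeq0$ and $\|x^*\|_\infty<K$. Then (3) is the constraint system of a packing program, and the point $u_i^*=K+x_i^*$, $\bar u_i^*=K-x_i^*$ is feasible. The cone $N(u^*,\bar u^*)$ contains every vector $(g,\bar g)$ of the form*
$$g_i=\mu_i+\langle L_i^-,Z\rangle,\qquad\bar g_i=\mu_i+\langle L_i^+,Z\rangle, \tag{4}$$
*where $\mu\ge0$, $Z\succeq0$ and $\langle L(x^*),Z\rangle=0$.*

*Proof.* At this point the scalar constraints are tight, and the slack of the matrix constraint is $L(x^*)$. This proves feasibility and shows that the right-hand side is positive definite. Multiply the scalar constraints by $\mu_i$, take the inner product of the matrix constraint with $Z$, and add. The result is a valid inequality with normal vector (4) that is tight at $(u^*,\bar u^*)$. ∎

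### 4.2 Every real algebraic number occurs

There are finitely many values $\operatorname{sdp}(G)$ of simple graphs below any given bound, so the next result cannot hold without reduction modulo 1.

**Theorem 4.** *For every real algebraic number $\alpha$ there is a simple graph $G$ with $\operatorname{sdp}(G)-\alpha\in\mathbb Z$.*

*Proof.* By Lemmas 3 and 4, it suffices to find a packing program with value in $\alpha+\mathbb Q$. We may assume that $\alpha$ is irrational and positive. Let $f=\sum_{j=0}^Df_jx^j$ be its minimal polynomial.

We first construct a packing program whose optimal solution lies over $\mathbb Q(\alpha)$. Put $x_0=1$, and let $L(x_1,\dots,x_D)$ have the diagonal blocks
$$\begin{pmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{pmatrix}\quad(1\le j<D),\qquad\sum_{j=0}^Df_jx_j.$$
At $x_j^*=\alpha^j$, each $2\times2$ block is positive semidefinite with kernel vector $(\alpha,-1)$, and the last block is zero. These kernels give $D$ rank-one matrices $Z$ as in Lemma 5. The associated linear forms $\delta\mapsto\sum_i\delta_i\langle L_i,Z\rangle$ are
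$$\alpha^2\delta_{j-1}-2\alpha\delta_j+\delta_{j+1}\quad(1\le j<D),\qquad\sum_jf_j\delta_j,$$
where $\delta_0=0$. If the first $D-1$ forms vanish, then $\delta_j=j\alpha^{j-1}\delta_1$, and the last form equals $f'(\alpha)\delta_1$. Since $f'(\alpha)\ne0$, the $D$ forms are linearly independent.

Apply Lemma 5 with any admissible $L_i^\pm$ and $K$. From now on, let $u^*\in\mathbb R^{2D}$ denote the whole feasible point. In (4) we have $\bar g_i-g_i=\langle L_i,Z\rangle$ and $\mu\ge0$ is arbitrary, so the vectors (4) span $\mathbb R^{2D}$. They form a convex cone in the nonnegative orthant. Hence there are positive rationals $c_i$ for which $g=(c_i/u_i^{*2})_i$ is an interior point of $N(u^*)$. The optimal value is then $p=\sum_i c_i/u_i^*\in\mathbb Q(\alpha)$.

We now correct this value with one more variable. Let $\gamma=\alpha-p$. Choose a rational $\rho<\gamma$ close to $\gamma$, and put $\eta=\gamma-\rho$. When $\eta$ is small, every conjugate of $\eta$ has modulus at least $\eta$. The coordinates of $1/\eta$ in the basis $1,\alpha,\dots,\alpha^{D-1}$ are fixed linear combinations of its conjugates, so they are $O(1/\eta)$ as $\eta\to0$.

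Both $K+\alpha^j$ and $K-\alpha^j$ are coordinates of $u^*$. We can therefore write
$$1/\eta=\beta-d^\top u^*,$$
with $\beta$ and $d$ rational, $d\ge0$ and $\|d\|=O(1/\eta)$. Necessarily $\beta>0$.

Add a variable $t$ with cost $1/t$ and the constraint $t+d^\top u\le\beta$. This is again a packing program, and the new constraint is tight at the feasible point $(u^*,1/\eta)$. The vector to be tested in Observation 2 is
$$(g,\eta^2)=(g-\eta^2d,\,0)+\eta^2(d,1).$$
Since $\eta^2d\to0$, we have $g-\eta^2d\in N(u^*)$ for small $\eta$. Both summands then lie in the normal cone of the new program. Its optimal value is $p+\eta=\alpha-\rho$. ∎

In particular, the two conditions of Theorem 1 differ already for max cut.

**Corollary 1.** *There is a simple graph with an integer Goemans–Williamson bound for which no $\mathcal O$-algorithm computes an exact relaxation $(L_{\mathcal S})$.*

*Proof.* Take the disjoint union of the house with a graph whose bound is congruent modulo 1 to minus that of the house. An optimal dual solution restricts to an optimal dual solution for the house. By Theorem 2 it is not totally real. Now apply part 2 of Theorem 1. ∎

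### 4.3 Totally real values that require exponential order

We use a chain of squarings, as in Khachiyan's example (see Ramana, 1997), and close it into a cycle. Let $f(x)=x^2-72$, let $f^k$ be its $k$-th iterate, and define
$$\Phi_k(x)=f^k(x)-\frac{4x^2+6x+6}{49}.$$

**Lemma 6.** *Let $k\ge4$ be even. The polynomial $\Phi_k$ has $2^k$ distinct real roots and Galois group $S_{2^k}$ over $\mathbb Q$. Every root $\xi$ satisfies $7\le|f^j(\xi)|\le9$ for $0\le j<k$, and for one root all these numbers $f^j(\xi)$ are positive.*

The proof is given in Appendix A.

**Theorem 5.** *For every even $k\ge4$ there is a simple graph $G_k$, with $O(k)$ vertices and maximum degree $O(1)$, such that the following hold.*

1. *$\operatorname{sdp}(G_k)$ is totally real of degree $2^k$, with Galois group $S_{2^k}$.*
2. *No $\mathcal O$-algorithm that diagonalizes only matrices of order less than $2^k$ computes $\operatorname{sdp}(G_k)$. This remains true if it may also extract real radicals of any order and real roots of polynomials of degree less than $2^k$.*

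*Conversely, if an $n$-vertex graph with rational weights has a totally real bound, one diagonalization of order $n^{O(n)}$ computes it.*

*Proof.* Let $L(x_1,\dots,x_k)$ have the $k$ diagonal blocks
$$\begin{pmatrix}1&x_j\\x_j&x_{j+1}+72\end{pmatrix},\qquad\text{where } x_{k+1}:=6+\frac{6x_1+4x_2}{49}.$$
For each root $\xi$ of $\Phi_k$, the point $x(\xi)=(f^{j-1}(\xi))_{j\in[k]}$ makes every block positive semidefinite and singular. Let $\xi^*$ be the root for which $x^*=x(\xi^*)$ lies in $[7,9]^k$.

Let $E_i$ be the identity on the at most three blocks in which $x_i$ occurs, and zero elsewhere. Put $L_i^-=E_i$ and $L_i^+=E_i+L_i$, so that $0\preceq L_i^+\preceq2E_i$. Consider the constraints (3) with $K=1000$ and the objective
$$\sum_{i=1}^k\Big(\frac{1009^2}{u_i}+\frac{991^2}{\bar u_i}\Big).$$
These programs form a local family. We claim that the point corresponding to $x^*$ is optimal. The vector to be tested in Observation 2 has entries
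$$g_i=\Big(\frac{1009}{1000+x_i^*}\Big)^2\in[1,\,1.004],\qquad\bar g_i=\Big(\frac{991}{1000-x_i^*}\Big)^2\in[0.995,\,1].$$

Let $Z$ have the diagonal blocks $\lambda_jw_jw_j^\top$, where $w_j=(x_j^*,-1)^\top$. Then $\langle L(x^*),Z\rangle=0$ and
$$-\langle L_i,Z\rangle=2x_i^*\lambda_i-\lambda_{i-1}-\theta_i\lambda_k.$$
Here $\lambda_0=0$, $\theta_1=\frac6{49}$, $\theta_2=\frac4{49}$, and the other $\theta_i$ vanish.

The matrix of this linear map in $\lambda$ is a diagonal matrix with entries at least 14, minus a nonnegative matrix with row sums at most 2. By the Neumann series, its inverse is nonnegative with row sums at most $\frac1{12}$. Since $0\le g_i-\bar g_i\le0.009$, the equations $-\langle L_i,Z\rangle=g_i-\bar g_i$ have a solution with $0\le\lambda_j\le0.001$. Consequently
$$\langle L_i^+,Z\rangle\le2\cdot3\cdot82\cdot0.001<\bar g_i.$$
So (4) holds with $\mu_i=\bar g_i-\langle L_i^+,Z\rangle>0$, and the claim follows.

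The optimal value is $R(\xi^*)$, where $R\in\mathbb Q(x)$ gives the objective at the point corresponding to $x(\xi)$. Every other root $\xi$ yields a different feasible point. Uniqueness of the optimum gives $R(\xi)>R(\xi^*)$, and hence $R(\xi^*)$ generates $\mathbb Q(\xi^*)$. Lemmas 4 and 6 now give $G_k$ and part 1.

For part 2, put $N=2^k$ and let the oracle answer as in Lemma 1. All numbers obtained lie in a tower $\mathbb Q=K_0\subseteq\dots\subseteq K_s$. Each $K_{j+1}$ is the splitting field over $K_j$ of a polynomial of degree less than $N$ or of a binomial.

Let $\Gamma_j\le S_N$ be the Galois group of $\Phi_k$ over $K_j$. Then $\Gamma_{j+1}$ is normal in $\Gamma_j$, and $\Gamma_j/\Gamma_{j+1}$ is a quotient of $\operatorname{Gal}(K_{j+1}/K_j)$. The latter group is solvable or has order at most $(N-1)!<N!/2$. If $\Gamma_j$ contains the alternating group and $\Gamma_{j+1}$ does not, then $\Gamma_{j+1}$ is trivial, which is impossible in either case. So $\Gamma_s$ is transitive. It follows that $\xi^*\notin K_s$, and hence $\operatorname{sdp}(G_k)\notin K_s$.

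For the converse, consider the half-line of numbers $z$ such that some $y\in\mathbb R^n$ satisfies $W+\operatorname{diag}(y)\succeq0$ and $\sum y_i\le z$. Using principal minors, it is defined by $n$ existential quantifiers and rational polynomials of degree at most $n$. Quantifier elimination describes it by univariate rational polynomials of degree $n^{O(n)}$ (Basu, Pollack and Roy, 2006, Theorem 14.16). Its endpoint is $4\operatorname{sdp}(G)-2m$, which thus has degree $n^{O(n)}$. Theorem 1 completes the proof. ∎

## 5 Summary and future work

We found two separate obstructions to solving a semidefinite program exactly with eigendecompositions and linear programs. A nonreal conjugate of the optimal value defeats oracles of every size. When all conjugates are real, the required order can still be exponential. Both obstructions occur for max cut on simple graphs.

Our bounds concern exact solution only, since totally real numbers are dense in $\mathbb R$. For simple graphs with a totally real bound, a gap remains between the orders $2^{\Omega(n)}$ and $n^{O(n)}$. We also do not know whether the bound of a random graph fails to be totally real with high probability.

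## A Missing proofs

*Proof of Lemma 6.* Let $N=2^k$ and $I=[-9,9]$. The set $f^{-1}(I)$ consists of the two intervals $\pm[\sqrt{63},9]$, and $f$ maps each of them bijectively onto $I$. Hence $(f^k)^{-1}(I)$ consists of $N$ disjoint intervals, indexed by the signs of $x,f(x),\dots,f^{k-1}(x)$. Each is mapped onto $I$ by $f^k$. On $I$ we have $0<(4x^2+6x+6)/49<9$, so each interval contains a root of $\Phi_k$. This accounts for all $N$ roots and proves the claims about their iterates.

For the Galois group we follow the local method used for trinomials (Osada, 1987; Cohen, Movahhedi and Salinier, 1997). Note that $f^k\equiv x^N\pmod{72}$.

Over $\mathbb Z_2$ we have $\Phi_k=x^N+2x+2+4Q(x)$ with $\deg Q<N$. So $\Phi_k$ is an Eisenstein polynomial. Let $\pi$ be a root, and normalize the valuation of $\mathbb Q_2(\pi)$ by $v(\pi)=1$, so that $v(2)=N$. Then
$$\frac{\Phi_k(\pi+\pi y)}{\pi^Ny}=\frac{(1+y)^N-1}{y}+\frac2{\pi^{N-1}}+\frac4{\pi^N}\cdot\frac{Q(\pi+\pi y)-Q(\pi)}y .$$
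The first summand is monic of degree $N-1$, and its other coefficients are even. The second has valuation 1. The third has degree less than $N-1$ and coefficients of valuation at least $N$. The sum is therefore Eisenstein over $\mathbb Q_2(\pi)$. Thus $\Phi_k(x)/(x-\pi)$ is irreducible over $\mathbb Q(\pi)$, and the Galois group is doubly transitive.

Modulo 3 we have $\Phi_k\equiv x^2(x^{N-2}-1)$. The second factor is separable, because $k$ is even and so $3\nmid N-2$. Moreover, $\Phi_k(0)$ has 3-adic valuation 1. By Hensel's lemma, $\Phi_k$ factors over $\mathbb Z_3$ into an Eisenstein quadratic and a polynomial that splits over an unramified extension. The inertia group at 3 therefore acts on the roots as a transposition. A doubly transitive group containing a transposition is $S_N$. ∎
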